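\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\supn}[1]{\Vert #1\Vert_{\infty}}
\let\ge\geqslant
\let\le\leqslant

\newtheorem{DEF}{Definition}[section]
\newtheorem{TM}[DEF]{Theorem}
\newtheorem{PROP}[DEF]{Proposition}
\newtheorem{LM}[DEF]{Lemma}
\newtheorem{REM}[DEF]{Remark}
\numberwithin{equation}{section}

\title[A short proof of asymptotic fairness]{A short proof of asymptotic fairness for greedy sampling with vanishing weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{68M14, 94A20, 60C05}
\keywords{asymptotic fairness, voting scheme, greedy sampling, Sybil protection}

\begin{document}

\begin{abstract}
In voting with greedy sampling, nodes are drawn with replacement until $k$ distinct nodes have appeared. Suppose that nodes are drawn in proportion to their weights and that every draw counts as one vote. Gutierrez, M\"uller and \v{S}ebek proved that, if $k$ is fixed and the largest weight $\delta$ tends to zero, then the change in voting power caused by splitting a node also tends to zero. Their proof couples the samples taken before and after the splitting.

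We prove this theorem with a single union bound. A separate short argument shows that, whenever $\varepsilon=(k-1)\delta<1$, the voting power of every set of nodes lies between $1-\varepsilon$ and $1/(1-\varepsilon)$ times its weight.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This note concerns the effect of splitting a participant of a weighted voting protocol. In protocols such as the fast probabilistic consensus of Popov and Buchanan \cite{PB}, a node repeatedly polls a random sample of the network and updates its opinion from the answers. The voting power of a node is its expected share of such a poll. If this power can be raised by spreading the same weight over several identities, the protocol rewards Sybil attacks. A voting scheme is called fair if splitting never changes the total voting power of the node that splits.

We work throughout with the scheme $(id,1)$, in which nodes are drawn in proportion to their weights and all draws count equally. With a fixed number of independent draws this scheme is fair \cite[Theorem 1]{MPCS}. In greedy sampling one instead keeps drawing until $k$ distinct nodes have been seen. This design was studied for equal weights by Raj and Khamis \cite{RK}, and it is known in survey statistics as inverse sampling; see Pathak \cite{Pathak}.

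Gutierrez, M\"uller and \v{S}ebek \cite{GMS} showed that under greedy sampling the scheme $(id,1)$ is not fair in general. Their main theorem, \cite[Theorem 4.5]{GMS}, states that it is asymptotically fair for every fixed $k$, provided that the largest weight tends to zero. (All references to \cite{GMS} are to the arXiv version.) They couple the samples before and after the splitting, control the differences between the sample sizes and between the vote counts, and conclude by convergence in probability and boundedness. We know of no other proof in the literature.

Our observation is that the two samples need not be compared. The pieces of a split node together weigh as much as the original node, and a set of small weight is unlikely to be sampled at all. Both voting powers are therefore small. This gives Theorem \ref{thm:main}, which is their theorem in full, with an explicit bound. Its proof needs only the union bound in Lemma \ref{lem:union}.

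Since both voting powers tend to zero, it is natural to ask about their ratio as well. Theorem \ref{thm:ratio} shows that the ratio tends to one whenever $k$ times the largest weight tends to zero, even if many nodes split at once. This is a stronger statement, and it is not needed for Theorem \ref{thm:main}.

The tools are classical. Lemma \ref{lem:union} contains the birthday estimate for a repetition among $k$ draws, which is also behind \cite[Lemma 3.4]{GMS}. Theorem \ref{thm:ratio} uses Wald's identity \cite{Wald}, a standard tool for the bias of stopped sample means; see, for instance, \cite{SRR}. It also uses the rate at which new elements appear in a weighted i.i.d.\ sequence, as do Ben-Hamou, Peres and Salez \cite{BPS} in their study of sampling without replacement. We prove each of these facts where it is used.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:greedy} bounds the voting power of a set of nodes in a single network, and Section \ref{sec:fair} applies the bounds to splittings.

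\section{Preliminaries}\label{sec:prelim}

\subsection{Main definitions}
A \emph{weight distribution} is a probability distribution $P=(p_j)$ on a finite or countable set of nodes. We write $\supn{P}=\sup_j p_j$, and $P(B)=\sum_{j\in B}p_j$ for a set $B$ of nodes. Let $a_1,a_2,\ldots$ be independent draws from $P$. For $k\in\bbN$ put
\[
v_k=\min\bigl\{t:\ \#\{a_1,\ldots,a_t\}=k\bigr\},
\qquad
A_k(B)=\#\{t\le v_k:\ a_t\in B\}.
\]
We always assume that at least $k$ nodes have positive weight, so that $k\le v_k<\infty$ almost surely. This is automatic when $(k-1)\supn{P}<1$.

\begin{DEF}[Voting power]
The voting power of a set $B$ of nodes under the scheme $(id,1)$ is
\[
V_k^{(P)}(B)=\bbE\left[\frac{A_k(B)}{v_k}\right].
\]
For a single node we write $V_k^{(P)}(i)=V_k^{(P)}(\{i\})$. By linearity, $V_k^{(P)}(B)=\sum_{j\in B}V_k^{(P)}(j)$.
\end{DEF}

\begin{DEF}[$r$-splitting]
An $r$-splitting of the node $i$ replaces it by nodes $i_1,\ldots,i_r$, its pieces, whose weights are positive and add up to $p_i$. All other weights stay the same. The resulting weight distribution is denoted by $\widehat P$.
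\end{DEF}

Splitting preserves total weight and creates no heavier node:
\begin{equation}\label{eq:split}
\widehat P(\{i_1,\ldots,i_r\})=p_i,
\qquad
\supn{\widehat P}\le\supn{P}.
\end{equation}

\begin{DEF}[Asymptotic fairness]
Fix $k\in\bbN$. The scheme $(id,1)$ is asymptotically fair for a sequence $(P^{(n)})_{n\in\bbN}$ of weight distributions on $\bbN$ if, for every $r$, every node $i$ and every choice of $r$-splittings $\widehat P^{(n)}$ of $i$ in $P^{(n)}$,
\[
\Delta_n:=\sum_{j=1}^r V_k^{(\widehat P^{(n)})}(i_j)-V_k^{(P^{(n)})}(i)\xrightarrow[n\to\infty]{}0.
\]
\end{DEF}

\subsection{Zipf's law}\label{subsec:zipf}
The running example of \cite{GMS} is the Zipf law with parameter $s\ge0$, in which $p_j^{(n)}$ is proportional to $j^{-s}$ for $j\le n$ and is zero for $j>n$. Its largest weight is $1/\sum_{j\le n}j^{-s}$. This is of order $n^{s-1}$ for $s<1$ and of order $1/\log n$ for $s=1$. For $s>1$ it stays bounded away from zero.

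\section{Greedy weighted sampling}\label{sec:greedy}

The first estimate is all that asymptotic fairness requires.

\begin{LM}\label{lem:union}
If $\supn{P}\le\delta$ and $P(B)\le\delta$, then $0\le V_k^{(P)}(B)\le\binom{k+1}{2}\delta$.
\end{LM}

\begin{proof}
The ratio $A_k(B)/v_k$ lies in $[0,1]$. It is zero if the first $k$ draws are distinct and outside $B$, because these draws are then the whole sample. Since $\bbP(a_s=a_t)=\sum_jp_j^2\le\delta$ for $s\ne t$, we get
\[
V_k^{(P)}(B)\le\sum_{t\le k}\bbP(a_t\in B)+\sum_{s<t\le k}\bbP(a_s=a_t)
\le k\delta+\binom k2\delta=\binom{k+1}{2}\delta.\qedhere
\]
\end{proof}

The second estimate compares voting power with weight. It is used only for Theorem \ref{thm:ratio}.

\begin{PROP}\label{prop:weight}
If $(k-1)\supn{P}\le\varepsilon<1$, then every set $B$ of nodes satisfies
\[
(1-\varepsilon)P(B)\le V_k^{(P)}(B)\le\frac{P(B)}{1-\varepsilon}.
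\]
\end{PROP}

\begin{proof}
Write $v=v_k$, and call the draw $a_t$ \emph{new} if $a_t\notin\{a_1,\ldots,a_{t-1}\}$. The event $\{v\ge t\}$ says that $a_1,\ldots,a_{t-1}$ contain at most $k-1$ distinct nodes. On this event the nodes seen so far have total weight at most $\varepsilon$. Hence, given the earlier draws, $a_t$ is new with probability at least $1-\varepsilon$, and it lies in $B$ with probability $P(B)$. Exactly $k$ of the first $v$ draws are new, so summing over $t$ gives
\begin{align}
k&=\sum_{t\ge1}\bbP(v\ge t,\ a_t\text{ is new})\ge(1-\varepsilon)\,\bbE[v],\label{eq:size}\\
\bbE[A_k(B)]&=\sum_{t\ge1}\bbP(v\ge t,\ a_t\in B)=P(B)\,\bbE[v].\label{eq:wald}
\end{align}
As $v\ge k$, it follows that $V_k^{(P)}(B)\le\bbE[A_k(B)]/k\le P(B)/(1-\varepsilon)$.

For the lower bound, note that \eqref{eq:size} also holds conditionally on $a_1$, since the first draw is always new. Jensen's inequality then gives $\bbE[1/v\mid a_1]\ge(1-\varepsilon)/k$. Permuting the first $k$ draws preserves the law of the sequence. It also leaves $v$ unchanged, because $v$ is determined by the sets $\{a_1,\ldots,a_t\}$ with $t\ge k$. Counting only the first $k$ votes, we obtain
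\[
V_k^{(P)}(B)\ge\sum_{t=1}^k\bbE\left[\frac{\mathbf 1\{a_t\in B\}}{v}\right]
=k\,\bbE\left[\frac{\mathbf 1\{a_1\in B\}}{v}\right]\ge(1-\varepsilon)P(B).\qedhere
\]
\end{proof}

\section{Asymptotic fairness}\label{sec:fair}

We now prove the theorem of Gutierrez, M\"uller and \v{S}ebek.

\begin{TM}\label{thm:main}
Let $k\in\bbN$, and let $(P^{(n)})_{n\in\bbN}$ be weight distributions on $\bbN$ with $\supn{P^{(n)}}\to0$. Then the scheme $(id,1)$ with greedy sampling is asymptotically fair for $(P^{(n)})_{n\in\bbN}$. More precisely, for every $r$, every node $i$ and every sequence of $r$-splittings of $i$,
\[
|\Delta_n|\le\binom{k+1}{2}\supn{P^{(n)}}\xrightarrow[n\to\infty]{}0.
\]
\end{TM}

\begin{proof}
Put $\delta=\supn{P^{(n)}}$. Lemma \ref{lem:union} applies to the set $\{i\}$ under $P^{(n)}$ and, by \eqref{eq:split}, to the set $\{i_1,\ldots,i_r\}$ under $\widehat P^{(n)}$. Thus $\Delta_n$ is a difference of two numbers in the interval $[0,\binom{k+1}{2}\delta]$.
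\end{proof}

\begin{REM}
The statement in \cite{GMS} also asks that the weights of the pieces converge. No such assumption is needed. Moreover, the bound does not depend on $i$ or $r$, so both may vary with $n$.
\end{REM}

The next result measures the effect of splitting relative to the original voting power.

\begin{TM}\label{thm:ratio}
Consider the scheme $(id,1)$ with greedy sampling, and suppose that $\varepsilon:=(k-1)\supn{P}<1$. Let $\widehat P$ be obtained from $P$ by splitting any number of nodes. Let $B$ be a set of nodes with $P(B)>0$, and let $\widehat B$ be obtained from $B$ by replacing each split node by its pieces. Then
\[
(1-\varepsilon)^2\le\frac{V_k^{(\widehat P)}(\widehat B)}{V_k^{(P)}(B)}\le\frac1{(1-\varepsilon)^2}.
\]
In particular, along sequences $k_n$ and $P^{(n)}$ with $k_n\supn{P^{(n)}}\to0$, this ratio tends to $1$ uniformly over all such sets and splittings.
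\end{TM}

\begin{proof}
As in \eqref{eq:split}, we have $\widehat P(\widehat B)=P(B)$ and $\supn{\widehat P}\le\supn{P}$. By Proposition \ref{prop:weight}, both voting powers lie between $(1-\varepsilon)P(B)$ and $P(B)/(1-\varepsilon)$.
\end{proof}

\begin{REM}
For the Zipf law of Subsection \ref{subsec:zipf}, Theorem \ref{thm:main} covers every fixed $k$ and every $s\le1$. The ratio in Theorem \ref{thm:ratio} tends to $1$ if $s<1$ and $k_n=o(n^{1-s})$, or if $s=1$ and $k_n=o(\log n)$. Neither limit statement applies when $s>1$. In that range, asymptotic fairness fails for $k=2$ by \cite[Corollary 4.3 and Remark 4.4]{GMS}.
\end{REM}

\end{document}
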